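\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\calC}{\mathcal C}
\newcommand{\calH}{\mathcal H}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{Interaction Erasure and a Short Proof of the\\ Output--Calibration Frontier in Parallel Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parallel sampler draws its coordinates in random batches and so loses part of the dependence in its target. Li, Jin, Wei and Wang determined this loss near a product law. They showed that retention probabilities form the spectrum of the sampler's response, and they found the best output accuracy for each budget of conditional calibration. We give a simpler proof of their full theorem. The proof follows the score of the one schedule that is executed, in which each interaction is either transmitted or erased. The spectrum is then the mean of an indicator, and the frontier is Jensen's inequality. The optimal kernels need no separate construction, because they can be taken to be the exact conditionals of one modified target. A single Taylor identity supplies all the asymptotics.
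\end{abstract}

\noindent\textbf{Keywords:} parallel sampling, randomized schedules, interaction decomposition, erasure, Jensen's inequality

\section{Introduction}
Masked diffusion models \citep{d3pm,mdlm} gain speed by filling in many coordinates at once. Coordinates filled in together cannot see one another, so a perfect conditional predictor may still produce the wrong joint law. When the batches are random, a predictor can offset part of this error by departing from the true conditionals. Output accuracy and conditional calibration are therefore competing goals.

\citet{source} solved this tradeoff near a product law. Their main theorem gives each interaction $A$ a retention probability $c_A$, identifies these numbers as the eigenvalues of a Gram operator, and expresses the output--calibration frontier through them. Their proof treats the frontier as a linear inverse problem. It finds the range of the response map, lifts each output correction to a score of least norm by a pseudoinverse, and turns that score into a kernel by exponential normalization.

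In this paper we show that the inverse problem can be skipped. Before the average over schedules is taken, the score of the sampler is a random function $G$, whose component $G_A$ vanishes outside an event of probability $c_A$. The output sees only the mean of $G_A$, while calibration charges a mean squared error. It is therefore best to make $G_A$ constant on that event, and exact conditionals of a joint law do precisely this.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The frontier from Jensen's inequality.} One erasure formula, \eqref{eq:erasure}, gives the spectrum in one line and the lower bound of the frontier in another.
\item \textbf{Attainment by exact conditionals.} Each optimum is reached by the conditionals of a law $\mu(1+\epsilon v)$. The calculation of the oracle score thus doubles as the proof of attainment.
\item \textbf{One analytic step.} The identity \eqref{eq:taylor} yields both local risks, the fourth-order bound and the extension to irregular kernel sequences.
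\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} states the theorem and two consequences, and Section~\ref{sec:discussion} compares the two proofs. Appendix~\ref{app:proof} contains the complete proof of the theorem, which relies on no cited result. Appendix~\ref{app:consequences} proves the consequences.

\subsection{Related work}
\citet{chen}, \citet{lavenant} and \citet{wainwright} select unmasking schedules from information-theoretic features of the target. \citet{li} and \citet{wu} study what changes when the output is mixed over schedules. The model and the results treated here are those of \citet{source}, whose Appendix~B contains the only earlier proof of the theorem known to us. We keep two of its steps: the observation that an interaction is transmitted through a unique latest coordinate, and the calculation of the oracle score from a ratio of marginals. The first two identities in \eqref{eq:erasure} also occur in that paper, in its analysis of finite mixtures. What we add is their use, one interaction at a time, to prove the main theorem.

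The tools are classical. The interaction decomposition is due to \citet{hoeffding} and \citet{efron}; see \citet[Chapter~8]{odonnell}. We define it through commuting projections, as in \citet[Appendix~I]{madiman}. The closest precedent for our lower bound is their variance drop inequality \citep[Lemma~2]{madiman}, proved by Cauchy--Schwarz within each interaction. Replacing a random quantity by a conditional mean is the Rao--Blackwell device \citep{blackwell}, and the factor $1/c_A$ is an inverse-probability weight in the sense of \citet{horvitz}.

\section{Randomized schedules and the local model}\label{sec:setup}
The state space is $\mathcal X=\prod_{j=1}^d\mathcal X_j$. A \emph{schedule} $s$ divides $[d]$ into an ordered list of batches. It \emph{visits} the context $(j,C)$, written $(j,C)\in s$, if $C$ is the union of the batches before the one containing $j$. A \emph{shared kernel} $K$ assigns to each context and each $x_C$ a law $K_j(\cdot\mid x_C,C)$ on $\mathcal X_j$, with no further dependence on the schedule. For a law $\pi$ on schedules, put
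\begin{equation}
 q_{s,K}(x)=\prod_{(j,C)\in s}K_j(x_j\mid x_C,C),\qquad q_{\pi,K}=\sum_s\pi_sq_{s,K}.
\end{equation}
\begin{assumption}[Finite system]\label{as:finite}
The space $\mathcal X$ is finite, neither $\mathcal X$ nor $\pi$ varies, and all kernels are shared.
\end{assumption}

Throughout, $S\sim\pi$, and $\E$ without a subscript averages over schedules. Let $\alpha_{j,C}$ be the probability that $S$ visits $(j,C)$; only contexts with $\alpha_{j,C}>0$ are considered. With $\KL$ the Kullback--Leibler divergence in nats, the calibration loss for a target $p$ is
\begin{equation}
 \calC_p(K)=\sum_{j,C}\alpha_{j,C}\sum_{x_C}p(x_C)\,
 \KL\bigl(p(X_j\mid x_C)\,\|\,K_j(\cdot\mid x_C,C)\bigr).
 \label{eq:calibration}
\end{equation}

\paragraph{Local model.}
Let $\mu=\bigotimes_j\mu_j$ have full support. Unmarked norms and inner products are those of $L^2(\mu)$, and $L^2_0(\mu)$ is its mean-zero subspace. The \emph{score} of a curve of laws is the derivative of its logarithm at $\epsilon=0$.
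\begin{assumption}[Local model]\label{as:local}
The targets are positive laws with $p_\epsilon/\mu=1+\epsilon f+O(\epsilon^2)$, where $f\in L^2_0(\mu)$. Kernel curves $K^\epsilon$ are differentiable at zero, and $K^0_j=\mu_j$ in every context.
\end{assumption}

The score of a kernel curve is a field $g=(g_{j,C})$ in which $g_{j,C}$ depends only on $x_{C\cup\{j\}}$ and $\E_{\mu_j}g_{j,C}=0$. Here $\E_{\mu_j}$ averages over $x_j$ alone. Let $\calH_\pi$ be the space of all fields with these two properties. Its inner product and the \emph{response map} $L_\pi:\calH_\pi\to L^2_0(\mu)$ are
\begin{equation}
 \inner{g}{h}_\pi=\sum_{j,C}\alpha_{j,C}\inner{g_{j,C}}{h_{j,C}},\qquad
 L_\pi g=\sum_{j,C}\alpha_{j,C}\,g_{j,C}.
 \label{eq:response}
\end{equation}

\section{Erasure, the retention spectrum and the frontier}\label{sec:main}
The averages $\E_{\mu_k}$ are commuting orthogonal projections. Hence the operators
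\[
 P_A=\prod_{k\in A}(I-\E_{\mu_k})\prod_{k\notin A}\E_{\mu_k},\qquad A\subseteq[d],
\]
are mutually orthogonal projections with sum $I$. The \emph{interactions} of a function $v$ are $v_A=P_Av$. Averaging over $x_k$ kills $v_A$ if $k\in A$ and fixes it otherwise. We decompose only mean-zero functions, so $A$ is nonempty from now on.

Let $Z_A=1$ if one coordinate of $A$ comes strictly later in $S$ than all its other coordinates, and let $Z_A=0$ otherwise. The \emph{retention} of $A$ is $c_A=\E Z_A$, and $R_\pi=\sum_Ac_AP_A$. The set $A$ is \emph{covered} if $c_A>0$ and \emph{active} if $f_A\ne0$.

\begin{example}
Let $p_\epsilon=\mu(1+\epsilon f_A)$ have a single interaction. Its marginal on $C$ differs from that of $\mu$ only if $A\subseteq C$. Its conditional at $(j,C)$ is therefore $\mu_j(1+\epsilon f_A)$ if $A\setminus C=\{j\}$, and $\mu_j$ otherwise. With these conditionals, $S$ returns exactly $\mu(1+\epsilon Z_Af_A)$: the interaction arrives whole or is erased.
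\end{example}

\begin{theorem}[Spectrum and frontier; \citealp{source}]\label{thm:main}
Let Assumptions~\ref{as:finite} and~\ref{as:local} hold.

\textup{(i)} \emph{Spectrum.} For all $v\in L^2_0(\mu)$,
\begin{equation}
 (L_\pi^*v)_{j,C}=\E_\mu[v\mid X_{C\cup\{j\}}]-\E_\mu[v\mid X_C],\qquad L_\pi L_\pi^*=R_\pi.
 \label{eq:spectrum}
\end{equation}

\textup{(ii)} \emph{Local risks.} The score of the exact conditionals of $p_\epsilon$ is $g^{\rm or}=L_\pi^*f$. A kernel curve with score $g$ has output and calibration coefficients
\begin{equation}
 \lim_{\epsilon\to0}\frac{2\KL(p_\epsilon\|q_{\pi,K^\epsilon})}{\epsilon^2}=\norm{f-L_\pi g}^2,\qquad
 \lim_{\epsilon\to0}\frac{2\calC_{p_\epsilon}(K^\epsilon)}{\epsilon^2}=\norm{g-g^{\rm or}}_\pi^2.
 \label{eq:risks}
\end{equation}

\textup{(iii)} \emph{Frontier.} Given $B\ge0$, the least output coefficient among curves whose calibration coefficient is at most $B$ equals
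\begin{equation}
 F(B)=\min_{\substack{u_A\in\operatorname{range}P_A\ (c_A>0)\\ \sum_{c_A>0}\norm{u_A}^2/c_A\le B}}
 \Biggl\{\sum_{c_A>0}\norm{(1-c_A)f_A-u_A}^2+\sum_{c_A=0}\norm{f_A}^2\Biggr\}.
 \label{eq:frontier}
\end{equation}
The exact conditionals of $p_\epsilon$ have output coefficient $\sum_A(1-c_A)^2\norm{f_A}^2$. With no budget, the least output coefficient is $\sum_{c_A=0}\norm{f_A}^2$, and the least calibration coefficient that achieves it is
\[
 B_*=\sum_{c_A>0}\frac{(1-c_A)^2}{c_A}\norm{f_A}^2 .
\]
Smooth shared kernels attain all these minima. If all active sets are covered, the last optimum is attained with $\KL(p_\epsilon\|q_{\pi,K^\epsilon})=O(\epsilon^4)$.
\end{theorem}

Our attaining kernels are, for each small $\epsilon$, the exact conditionals of one law $\mu(1+\epsilon v)$. For the last optimum, $v=\sum_{c_A>0}f_A/c_A$. Requiring the predictor to be consistent with a joint law thus costs nothing on the frontier.

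\paragraph{Proof sketch.}
Let $G$ be the score of $q_{S,K^\epsilon}$. Its component $G_A$ vanishes when $Z_A=0$, and it equals $Z_Av_A$ for the conditionals of $\mu(1+\epsilon v)$. Taking means gives the spectrum. By Taylor's theorem the two risks are $\sum_A\norm{f_A-\E G_A}^2$ and $\sum_A\E\norm{G_A-Z_Af_A}^2$. Replacing $G_A$ by $Z_A\,\E[G_A\mid Z_A=1]$ preserves the first and cannot increase the second, so only exact conditionals need to be considered. Appendix~\ref{app:proof} gives every step.

\subsection{Regularized and finite-mixture training}
The same replacement recovers two further optima of \citet{source} together. Let $\widehat q_{M,K}$ be the average of $q_{S_m,K}$ over $M$ independent schedules $S_m\sim\pi$, and let $\widehat q_{\infty,K}=q_{\pi,K}$.
\begin{corollary}[Training optimum]\label{cor:training}
Let $M\in\{1,2,\dots,\infty\}$ and $\lambda\ge0$, with $\lambda+1/M>0$. The $\epsilon^2$ coefficient of $\E\KL(p_\epsilon\|\widehat q_{M,K^\epsilon})+\lambda\calC_{p_\epsilon}(K^\epsilon)$ is minimized by the score $L_\pi^*v$, where
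\[
 v_A=\frac{1+\lambda}{c_A+(1-c_A)/M+\lambda}\,f_A .
\]
\end{corollary}

\subsection{Kernel sequences without regularity}
\citet{source} supplement their theorem with a lower bound that assumes no differentiability. It also follows from our proof.
\begin{proposition}[Bounded calibration]\label{prop:sequences}
Let $K^\epsilon$ be arbitrary positive shared kernels along a sequence $\epsilon\to0$. If $\limsup2\calC_{p_\epsilon}(K^\epsilon)/\epsilon^2\le B<\infty$, then $\liminf2\KL(p_\epsilon\|q_{\pi,K^\epsilon})/\epsilon^2\ge F(B)$.
\end{proposition}

\section{Discussion}\label{sec:discussion}
\paragraph{What erasure removes.}
Table~\ref{tab:comparison} lists the steps that change. Part~(i) already had a short proof, and ours rests on the same count. The savings lie in part~(iii), which no longer needs any theory of linear equations, and in the asymptotics, where one identity replaces three separate tools.

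\begin{table}[ht]
\centering\small
\caption{Steps of the two proofs.}\label{tab:comparison}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.22\textwidth}>{\raggedright\arraybackslash}p{.40\textwidth}>{\raggedright\arraybackslash}p{.30\textwidth}@{}}
\toprule
Step & \citet{source} & This paper\\
\midrule
Frontier lower bound & Range of $L_\pi$, pseudoinverse lift, orthogonality to $\ker L_\pi$ & Jensen's inequality\\[2pt]
Attaining kernels & Exponential normalization of the lifted score & Oracle calculation, reused\\[2pt]
Local risks & Second-order expansion of the divergence & Identity \eqref{eq:taylor}\\[2pt]
Fourth-order bound & Chi-square inequality & Identity \eqref{eq:taylor}\\[2pt]
Irregular sequences & Pinsker's inequality and compactness & Identity \eqref{eq:taylor} and compactness\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Limitations and open problems.}
Like the theorem, the argument is confined to the neighborhood of a product law. At a dependent reference law the coordinate averages need not commute, and different schedules may return different laws already at $\epsilon=0$. We do not know whether exact conditionals of a modified target remain close to optimal there.

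\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
\paragraph{Erasure.}
Say that $(j,C)$ \emph{completes} $A$ if $A\setminus C=\{j\}$. By the definition of $Z_A$, the schedule $S$ visits exactly $Z_A$ contexts that complete $A$. For $v\in L^2_0(\mu)$, define $Dv\in\calH_\pi$ by
\[
 (Dv)_{j,C}=\E_\mu[v\mid X_{C\cup\{j\}}]-\E_\mu[v\mid X_C]=\sum_{A:\ A\setminus C=\{j\}}v_A ,
\]
where the second equality holds because $\E_\mu[v\mid X_C]=\sum_{A\subseteq C}v_A$. For $g\in\calH_\pi$, this difference of conditional means fixes $g_{j,C}$. So $g_{j,C}$ too contains only interactions that $(j,C)$ completes.

The terms of the \emph{path score} $G=\sum_{(j,C)\in S}g_{j,C}$ therefore occupy disjoint sets of interactions, and cross terms vanish in inner products. With $H$ the path score of $h$, \eqref{eq:response} and the count above give
\begin{equation}
 \boxed{\begin{gathered}
 L_\pi g=\E G,\qquad \inner{g}{h}_\pi=\sum_A\E\inner{G_A}{H_A},\\
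 G_A=Z_AG_A,\qquad G_A=Z_Av_A\ \text{ if }g=Dv.
 \end{gathered}}
 \label{eq:erasure}
\end{equation}

\paragraph{Spectrum.}
By \eqref{eq:erasure},
\[
 \inner{Dv}{g}_\pi=\sum_A\E\inner{Z_Av_A}{G_A}=\inner{v}{L_\pi g},\qquad
 L_\pi Dv=\sum_A(\E Z_A)v_A=R_\pi v .
\]
Thus $D=L_\pi^*$, and (i) holds.

\paragraph{Local risks.}
If a curve of laws through $\mu$ has score $v$, its marginal on $C$ has score $\E_\mu[v\mid X_C]$. Its conditionals are ratios of marginals and so have score $Dv$. In particular $g^{\rm or}=Df$. For a kernel curve with score $g$, the product $q_{S,K^\epsilon}$ passes through $\mu$ with score $G$, so $q_{\pi,K^\epsilon}$ has score $\E G=L_\pi g$.

For positive probability vectors $a$ and $b$, expand $t\mapsto t\log(t/b_x)-t+b_x$ about $b_x$ with Lagrange remainder, set $t=a_x$ and sum over $x$:
\begin{equation}
 2\KL(a\|b)=\sum_x\frac{(a_x-b_x)^2}{\xi_x},\qquad \xi_x\text{ between }a_x\text{ and }b_x.
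 \label{eq:taylor}
\end{equation}
If $a$ and $b$ pass through a positive law $\rho$ with scores $\phi$ and $\psi$, then $(a-b)/\epsilon\to\rho\,(\phi-\psi)$ and $\xi\to\rho$. Hence $2\KL(a\|b)/\epsilon^2\to\E_\rho(\phi-\psi)^2$. The case $\rho=\mu$ is the first limit in \eqref{eq:risks}. The case $\rho=\mu_j$, applied to each term of \eqref{eq:calibration} with $p_\epsilon(x_C)\to\mu(x_C)$, is the second.

\paragraph{Frontier.}
Given $g\in\calH_\pi$, put $v_A=\E[G_A\mid Z_A=1]$ if $c_A>0$ and $v_A=0$ otherwise. By \eqref{eq:erasure} and Jensen's inequality conditional on $Z_A=1$,
\begin{equation}
 \begin{aligned}
 \norm{f-L_\pi g}^2&=\sum_A\norm{f_A-c_Av_A}^2,\\
 \norm{g-g^{\rm or}}_\pi^2=\sum_A\E\norm{G_A-Z_Af_A}^2&\ge\sum_Ac_A\norm{v_A-f_A}^2 .
 \end{aligned}
 \label{eq:jensen}
\end{equation}
Conversely, take any $v\in L^2_0(\mu)$. For small $\epsilon$, the conditionals of $\mu(1+\epsilon v)$ form a smooth shared kernel curve with score $Dv$. Then $G_A=Z_Av_A$, and both lines of \eqref{eq:jensen} are equalities.

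The frontier is thus the minimum over $v$ of the first right-hand side, subject to the second being at most $B$. The substitution $u_A=c_A(v_A-f_A)$ turns this into \eqref{eq:frontier}, and $v=f$ gives the coefficient of the exact conditionals. The first right-hand side takes its least value $\sum_{c_A=0}\norm{f_A}^2$ exactly when $v_A=f_A/c_A$ for every covered $A$, and the second then equals $B_*$. If all active sets are covered, the output for this $v$ is smooth with score $f$. It then differs from $p_\epsilon$ by $O(\epsilon^2)$, and \eqref{eq:taylor} gives divergence $O(\epsilon^4)$.\qed

\section{Proofs of the consequences}\label{app:consequences}
\begin{proof}[Proof of Corollary~\ref{cor:training}]
For finite $M$, the score of $\widehat q_{M,K^\epsilon}$ is the average of $M$ independent copies of $G$; for $M=\infty$ it is $\E G$. By \eqref{eq:taylor}, twice the coefficient to be minimized is
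\[
 \norm{f-\E G}^2+\frac1M\bigl(\E\norm{G}^2-\norm{\E G}^2\bigr)+\lambda\norm{g-g^{\rm or}}_\pi^2 .
\]
Replace $g$ by $Dv$, with $v$ as defined before \eqref{eq:jensen}. This preserves $\E G$ and, by Jensen's inequality, increases neither $\E\norm{G}^2$ nor the last term. The set $A$ then contributes
\[
 \norm{f_A-c_Av_A}^2+\frac{c_A(1-c_A)}{M}\norm{v_A}^2+\lambda c_A\norm{v_A-f_A}^2 .
\]
This is convex in $v_A$, and its gradient vanishes at the stated value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sequences}]
We follow the compactness argument of \citet{source}. Since $\xi_x\le1$, \eqref{eq:taylor} gives $\sum_x(a_x-b_x)^2\le2\KL(a\|b)$. The weights in \eqref{eq:calibration} stay bounded away from zero, so each $K^\epsilon_j$ lies within $O(|\epsilon|)$ of the exact conditional, and hence of $\mu_j$. The fields $(K_j^\epsilon/\mu_j-1)/\epsilon$ are therefore bounded in $\calH_\pi$.

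Pass to a subsequence that realizes the lower limit and along which these fields converge to some $g$. The proof of \eqref{eq:risks} used only the expansion $K_j^\epsilon=\mu_j(1+\epsilon g_{j,C})+o(\epsilon)$, so both limits hold along the subsequence. Thus $\norm{g-g^{\rm or}}_\pi^2\le B$, and \eqref{eq:jensen} gives $\norm{f-L_\pi g}^2\ge F(B)$.
\end{proof}

\end{document}
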